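\documentclass[11pt]{amsart}
\usepackage{amssymb,mathrsfs,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\mO}{\mathcal O}
\newcommand{\mD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\sF}{\mathscr F}
\newcommand{\sB}{\mathscr B}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Adaptive contraction for the fractional Calder\'on problem]{Adaptive minimax posterior contraction for the fractional Calder\'on problem with a single measurement}
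\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the recovery of the potential in a fractional Schr\"odinger equation of order $2s$ from $N$ noisy point values of one exterior measurement. Kow, Nurminen and Railo proved that rescaled Gaussian priors give posterior contraction at a rate $(\log N)^{-\mu}$, for some $\mu>0$, if the truth has the smoothness $\alpha$ of the reproducing kernel Hilbert space. We show that for a nonnegative exterior datum one such prior, without tuning or hyperprior, attains the minimax rate for every Sobolev smoothness $a>d/2$ at once. This rate is $(\log N)^{-a}$ in $L^2$ and $(\log N)^{-a+d/2}$ in $L^\infty$. For a datum of arbitrary sign the same holds when $1+d/2<a\le2\alpha$. For nonnegative data the posterior also attains the minimax rate for smooth linear functionals, which the nonlinearity limits to $(\log N)^{-2a-2s}$. On a dense set of truths the contraction is algebraic.
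\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Take a bounded smooth domain $\Omega\subset\R^d$ with exterior $\Omega_e=\R^d\setminus\overline\Omega$, an order $0<s<1$, and one datum $0\not\equiv\phi\in C_c^\infty(\Omega_e)$. For a bounded potential $f\ge0$, let $u_f$ solve
\begin{equation}\label{eq:pde}
((-\Delta)^s+f)u_f=0\ \text{ in }\Omega,\qquad u_f=\phi\ \text{ in }\Omega_e .
\end{equation}
The single-measurement fractional Calder\'on problem asks for $f$, given
\[
G(f):=(-\Delta)^su_f|_{\mD}
\]
on an open set $\mD\subset\Omega_e$. Uniqueness is due to \cite{GSU20} for infinitely many data and to \cite{GRSU20} for one datum. Logarithmic stability in these two settings was proved in \cite{RS20} and \cite{Rul21}, and exponential instability in \cite{RS18}. A logarithmic error bound for a finite element reconstruction with $\phi\ge0$ is given in \cite{DRR26}.

Kow, Nurminen and Railo \cite{KNR25} studied the problem when $G(f)$ is observed with Gaussian noise at $N$ random points. Using the methods of \cite{AN19,GN20,MNP21}, they considered a rescaled Gaussian prior whose reproducing kernel Hilbert space (RKHS) has Sobolev smoothness $\alpha>1+d$, and a truth of that same smoothness. Their main theorem gives posterior contraction in $L^\infty$ at a rate $(\log N)^{-\mu}$. The exponent $\mu>0$ is not explicit, does not grow with the smoothness, and is not matched by their lower bound.

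We determine the optimal rates and prove that the prior need not know the smoothness of the truth. Let $\phi\ge0$ and let the truth lie in $H^a$ for an arbitrary $a>d/2$. Then a single rescaled Whittle--Mat\'ern prior gives the following rates, each of which is minimax.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
loss & rate\\ \hline
$L^p$, $2\le p\le\infty$ & $(\log N)^{-a+d/2-d/p}$\\
$H^{-t}$, $t\ge0$ & $(\log N)^{-\min\{a+t,\,2a+2s\}}$\\
a smooth linear functional & $(\log N)^{-2a-2s}$
\end{tabular}
\end{center}
The first line also holds for every $\phi\not\equiv0$ if $1+d/2<a\le2\alpha$. This range contains the case $a=\alpha$ of \cite{KNR25}.

Gaussian priors are known to adapt in this way in \emph{linear} severely ill-posed problems where the prior and the operator are diagonal in a common basis \cite{KVZ13,ASZ14}. For nonlinear, mildly ill-posed problems, adaptive rates have been obtained by putting the prior on a transform of the solution \cite{KSV24}, and by empirical or hierarchical choice of a truncation level \cite{GS26}. Here the problem is nonlinear, the prior is placed on the potential, and nothing is chosen from the data.

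A stability estimate cannot give such a result by itself, even with the best exponent, because posterior draws have the smoothness of the prior. We add three ingredients.

First, we keep the exact leading constants in the Cameron--Martin and Borell inequalities, whose use for contraction goes back to \cite{VZ08}. This shows that a posterior draw is close to a function which fits the data and whose RKHS norm barely exceeds that of any competitor which fits them.

Second, for a truth rougher than the RKHS, we construct a smooth competitor with exponentially close data and with the optimal norm. The construction works even when $u_f$ has zeros.

Third, for a truth smoother than the RKHS, we prove a stability estimate in negative Sobolev norms with a quadratic remainder.

The way these are combined is borrowed from Tikhonov regularization: see \cite{Nat84,HM18} for Hilbert scales and auxiliary elements, and \cite{EKN89,HW15} for source conditions. The idea of controlling the zeros of $u_f$ by a doubling inequality comes from \cite{Rul21}. Expansions and analyticity of the nonlocal kernel were used for stability in \cite{GFR20} and for instability in \cite{BCR24}. The exponent $2a+2s$ reflects the effective potential created by fast oscillations, which is familiar from homogenization \cite{DVW14}.

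Section~\ref{sec:main} contains the model and the theorems. Section~\ref{sec:est} states the deterministic estimates, Section~\ref{sec:stat} deduces the theorems from them, and Appendix~\ref{sec:app} proves the estimates.

\subsection*{Notations}
We write $\norm\cdot_p$ for the norm of $L^p(\R^d)$ and $\norm\cdot_{\mD}$ for that of $C^d(\overline\mD)$. We put $d_p=d/2-d/p$ and $H^t=H^t(\R^d)$, and $H_0^t(U)$ is the closure of $C_c^\infty(U)$ in $H^t$. The spectrum of a function is the support of its Fourier transform. Constants $C,c>0$ may change from line to line and never depend on $N$ or on the large parameter $k$.

We use the following standard facts \cite{RS96}. For $t\ge0$,
\[
\norm{uv}_{H^t}\le C(\norm u_\infty\norm v_{H^t}+\norm u_{H^t}\norm v_\infty),\qquad
\norm{\Psi\circ u}_{H^t}\le C(\Psi,\norm u_\infty)\norm u_{H^t},
\]
where $\Psi$ is smooth and $\Psi(0)=0$. If $a>d/2$, functions in $H^a$ are multipliers of $H^t$ for $0\le t\le a$.

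\section{Main results}\label{sec:main}

Throughout, $d\ge1$, $0<s<1$, $M_0>1$ and $0\not\equiv\phi\in C_c^\infty(\Omega_e)$. The sets $\Omega,\mO,\mD$ are nonempty bounded smooth domains such that $\overline\mO\subset\Omega$ and $\overline\Omega\cap\overline\mD=\emptyset$. Put
\[
\sF=\{f\in C(\R^d):\ 0\le f\le M_0,\ f=1\text{ outside }\mO\}.
\]
For $f\in\sF$, problem \eqref{eq:pde} has a unique solution $u_f\in H^s$. It is continuous in $\Omega$ and satisfies $|u_f|\le\norm\phi_\infty$; see \cite{GSU20,RO16}.

\subsection{The statistical model}
The model is that of \cite{KNR25}.

\begin{assumption}\label{as:link}
The link function $\Phi:\R\to(0,M_0)$ is smooth, $\Phi(0)=1$, $\Phi'>0$, and each derivative of $\Phi$ is bounded.
\end{assumption}

For continuous $F$ supported in $\overline\mO$, write $f=\Phi\circ F\in\sF$ and $\cG(F)=G(f)$. Likewise $f_0=\Phi\circ F_0$ and $f_*=\Phi\circ F_*$, and $u_0,u_*$ denote $u_{f_0},u_{f_*}$. The data are $Z^{(N)}=(Y_i,X_i)_{i\le N}$, where
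\[
Y_i=\cG(F)(X_i)+\sigma W_i .
\]
Here $\sigma>0$ is fixed, the $X_i$ are uniform on $\mD$, the $W_i$ are standard normal, and all these variables are independent. The law of the data is $\PP_F^N$. A prior $\Pi$ has the posterior
\[
\mathrm d\Pi(F\mid Z^{(N)})\propto e^{\ell(F)}\,\mathrm d\Pi(F),\qquad
\ell(F)=-\frac1{2\sigma^2}\sum_{i=1}^N(Y_i-\cG(F)(X_i))^2 .
\]
For a compact set $K\subset\overline\mO$, let
\[
\sB_K^a(R)=\{F\in H^a:\ \supp F\subset K,\ \norm F_{H^a}\le R\}.
\]

\subsection{Results with rescaled Gaussian priors}

\begin{assumption}\label{as:prior}
Let $\alpha>\beta>1+d/2$. The variable $F'$ has a centered Gaussian law $\Pi'$ on $H_0^\beta(\mO)$, whose RKHS $\cH$ embeds continuously in $H_0^\alpha(\mO)$. The prior $\Pi_N$ is the law of $F'/\tau_N$, where
\[
\tau_N=N^\theta,\qquad \frac d{4\alpha+4\beta+2d}<\theta<\frac12 .
\]
\end{assumption}

This allows the value $\theta=d/(4\alpha+4+2d)$ of \cite{KNR25} and the usual value $\theta=d/(4\alpha+2d)$. Assumptions~\ref{as:link} and~\ref{as:prior} are in force from now on. For $a\ne\alpha$ we also need the inner product of $\cH$ to be local near the support of the truth.

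\begin{assumption}\label{as:local}
There are an open set $\mO'\subset\mO$ and a differential operator $\mathcal L$ of order $2\alpha$, with coefficients in $C^\infty(\R^d)$, such that $C_c^\infty(\mO')\subset\cH$ and
\[
\langle F,H\rangle_\cH=\int H\,\mathcal LF\qquad\text{for all }F\in C_c^\infty(\mO'),\ H\in\cH .
\]
\end{assumption}

It follows that $H_0^\alpha(\mO')$ embeds continuously in $\cH$, and the identity extends to $F\in H_0^\alpha(\mO')$ by duality.

The standard example satisfies both assumptions. Let $\alpha>1+d$ be an integer, and let $\chi\in C_c^\infty(\mO)$ equal $1$ on $\mO'$. Let $F'$ be $\chi$ times the Whittle--Mat\'ern field with covariance $(1-\Delta)^{-\alpha}$, as in \cite{GN20}. The covariance $\chi(1-\Delta)^{-\alpha}\chi$ maps $(1-\Delta)^\alpha F$ to $F$ for $F\in C_c^\infty(\mO')$. The reproducing property therefore gives Assumption~\ref{as:local} with $\mathcal L=(1-\Delta)^\alpha$.

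Let $\overline F_N$ denote the posterior mean of $F$.

\begin{theorem}\label{thm:main}
Let $R>0$, and consider any one of the following cases.
\begin{enumerate}
\item[(a)] $\phi\ge0$ and $a>d/2$. Assumption~\ref{as:local} holds, and $\sB=\sB_K^a(R)$ with $K\subset\mO'$.
\item[(b)] $\phi$ is arbitrary and $1+d/2<a\le2\alpha$. Assumption~\ref{as:local} holds, and $\sB=\sB_K^a(R)$ with $K\subset\mO'$.
\item[(c)] $\phi$ is arbitrary, $a=\alpha$, and $\sB$ is the ball of radius $R$ in $\cH$.
\end{enumerate}
For every $D>0$ there are $C,c,N_0>0$ with the following property. If $N\ge N_0$ and $F_0\in\sB$, then with $\PP_{F_0}^N$-probability at least $1-N^{-c}$ we have, for all $2\le p\le\infty$,
\begin{equation}\label{eq:main}
\Pi_N\big(\norm{f-f_0}_p>C(\log N)^{-a+d_p}\,\big|\,Z^{(N)}\big)\le\exp\big(-D\tau_N^2(\log N)^{2\alpha-2a}\big)
\end{equation}
and
\[
\norm{\overline F_N-F_0}_p+\norm{\Phi\circ\overline F_N-f_0}_p\le C(\log N)^{-a+d_p}.
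\]
\end{theorem}

The prior depends on neither $a$ nor $R$. Case (c) covers the setting of \cite[Theorems 2.3 and 2.5]{KNR25}, where $F_0\in\cH$ is needed for the appeal to \cite{GN20}. It replaces their exponent $\mu$ by $\alpha-d/2$. For sign-changing $\phi$, we do not know whether the restrictions on $a$ in (b) are necessary.

\begin{theorem}\label{thm:weak}
In case {\rm(a)} of Theorem~\ref{thm:main}, and on the same event, the bound in \eqref{eq:main} also holds for the posterior probability that
\[
\norm{f-f_0}_{H^{-t}}>C(\log N)^{-\min\{a+t,\,2a+2s\}},
\]
for every $t\ge0$. The posterior mean of $f$ converges at this rate too. In particular, for $\psi\in C^\infty(\overline\Omega)$ the posterior of $\int_\Omega f\psi$ contracts at the rate $(\log N)^{-2a-2s}$.
\end{theorem}

At individual truths the same posterior can be much faster. The next result needs neither a sign condition nor Assumption~\ref{as:local}.

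\begin{theorem}\label{thm:dense}
There are $c_0>0$ and a dense subset $\mathcal S$ of $\cH$ such that, for every $F_0\in\mathcal S$,
\[
\Pi_N\big(\norm{f-f_0}_\infty>N^{-c_0}\,\big|\,Z^{(N)}\big)\to0\quad\text{in }\PP_{F_0}^N\text{-probability}.
\]
\end{theorem}

\subsection{Tightness of the contraction rates}
The lower bounds hold in every geometry, for every $\phi\not\equiv0$, and in every $H^a$-neighborhood of every truth.

\begin{theorem}\label{thm:lower}
Let $a>d/2$, let $F_0\in H^a$ be supported in $\overline\mO$, let $B\subset\mO$ be an open ball, and let $R>0$. Let $\psi\in C^\infty(\overline\Omega)$ not vanish identically on $B$. Let the loss $\mathsf d(g)$ and the exponent $\mu$ be one of the pairs
\[
\big(\norm g_p,\ a-d_p\big),\qquad
\big(\norm g_{H^{-t}},\ \min\{a+t,2a+2s\}\big),\qquad
\Big(\Big|\int_\Omega g\psi\Big|,\ 2a+2s\Big),
\]
where $2\le p\le\infty$ and $t\ge0$. Then for some $c>0$,
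\[
\liminf_{N\to\infty}\ \inf_{\hat f}\ \sup_{F\in F_0+\sB^a_{\overline B}(R)}\PP_F^N\big(\mathsf d(\hat f-f)\ge c(\log N)^{-\mu}\big)\ge\frac12 ,
\]
where $\hat f$ ranges over all measurable functions of $Z^{(N)}$.
\end{theorem}

Taking $F_0=0$ shows that the rates in Theorem~\ref{thm:main}(a),(b) and Theorem~\ref{thm:weak} are minimax over $\sB_K^a(R)$ whenever $K$ contains such a ball. The same is true in case (c) if $\cH$ contains $H_0^\alpha(B)$ for some ball $B$.

\subsection{Remarks on the Bernstein--von Mises theorem}
A Bernstein--von Mises theorem is proposed as a goal in \cite{KNR25}. By Theorem~\ref{thm:lower}, no smooth linear functional that is nontrivial on $\mO$ can be estimated at an algebraic rate uniformly on an $H^a$-neighborhood, however large $a$ is. So no such theorem with $\sqrt N$-consistent centering can hold locally uniformly for these functionals. An obstruction of a different kind, for a divergence form equation, appears in \cite{NP21}.

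\section{Estimates for the fractional Schr\"odinger equation}\label{sec:est}

\subsection{Estimates for the forward problem}
Let $w=\cR_fz$ solve $((-\Delta)^s+f)w=z$ in $\Omega$ with $w=0$ in $\Omega_e$. Thus $\cR_1$ belongs to the constant potential $1$. The operator $\cR_f$ is self-adjoint on $L^2(\Omega)$. By the energy estimate and the comparison principle, it is bounded on $L^2(\Omega)$ and on $L^\infty(\Omega)$, uniformly in $f\in\sF$. For $w\in L^2(\Omega)$, extended by zero, put
\[
\cK w(x)=(-\Delta)^sw(x)=-C_{d,s}\int_\Omega\frac{w(y)}{|x-y|^{d+2s}}\,\mathrm dy,\qquad x\in\mD .
\]
Clearly $\norm{\cK w}_\mD\le C\norm w_2$. Let $f,f_*\in\sF$, $g=f-f_*$ and $w=u_*-u_f$. Subtracting the two equations gives
\begin{equation}\label{eq:id}
G(f_*)-G(f)=\cK w,\qquad w=\cR_f(gu_*)=\cR_{f_*}(gu_f)=\cR_1\big(gu_*-(f-1)w\big).
\end{equation}

\begin{lemma}\label{lem:forward}
Let $f,f_*\in\sF$.
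\begin{enumerate}
\item[(i)] $\norm{G(f)}_\mD\le C$ and $\norm{G(f)-G(f_*)}_\mD\le C\norm{f-f_*}_2$.
\item[(ii)] If $t\ge0$ and $\zeta\in C_c^\infty(\Omega)$, then $\norm{\zeta u_f}_{H^{t+2s}}\le C(1+\norm{f-1}_{H^t})$.
\item[(iii)] If $F,F_*\in H_0^\beta(\mO)$ are bounded in absolute value by $A$, then
\[
\norm{\cG(F)-\cG(F_*)}_\mD\le C_A(1+\norm F_{H^\beta}+\norm{F_*}_{H^\beta})^3\norm{F-F_*}_{H^{-\beta}}.
\]
\end{enumerate}
\end{lemma}

\subsection{Potentials with exponentially close data}
We need cutoffs that produce only exponentially small errors. All statements involving $k$ are for sufficiently large $k$.

\begin{lemma}\label{lem:cut}
{\rm(i)} Let $L$ be a compact subset of a bounded open set $V$. There are real $\chi_k\in C_c^\infty(V)$, equal to $1$ on $L$ and bounded in every $C^m$, with
\[
|\widehat\chi_k(\xi)|\le C_me^{-ck}|\xi|^{-m}\qquad\text{for }|\xi|\ge k\text{ and all }m .
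\]
In particular, if $q\in L^2$ has spectrum in $\{|\xi|\ge4k\}$, then $|\widehat{\chi_kq}(\xi)|\le Ce^{-ck}\norm q_2$ for $|\xi|\le2k$.

{\rm(ii)} Let $\delta_0>0$. There are real even $\rho_k\in C_c^\infty(B_2)$, equal to $1$ on $B_1$ and bounded in every $C^m$, with the following property. Let $S_k$ be the Fourier multiplier with symbol $\rho_k(\xi/k)$, and let
\[
T_k=(I-S_k)(1+(-\Delta)^s)^{-1}.
\]
Then the convolution kernel $\Gamma_k$ of $T_k$ satisfies, for all $M\ge0$ and all $\gamma$,
\begin{gather}
\int|\Gamma_k(x)|(1+k|x|)^M\,\mathrm dx\le C_Mk^{-2s},\label{eq:ker1}\\
|\partial^\gamma\Gamma_k(x)|\le C_\gamma e^{-ck}|x|^{-d-1}\qquad\text{for }|x|\ge\delta_0 .\label{eq:ker2}
\end{gather}
\end{lemma}

Fix any $0<\delta_0<\frac12\dist(\mO,\partial\Omega)$. The next proposition describes which differences of potentials are invisible up to exponentially small errors. Both the upper and the lower bounds rest on it.

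\begin{proposition}\label{prop:char}
For $f,f_*\in\sF$, consider the following conditions on a function $z$ supported in $\overline\mO$:
\begin{equation}\label{eq:star}
\begin{gathered}
\norm z_\infty\le C,\qquad \sup_{|\xi|\le2k}|\widehat z(\xi)|\le Ce^{-ck},\\
\norm{(f-f_*)u_*-z-(f-1)T_kz}_\infty\le Ce^{-ck}.
\end{gathered}
\end{equation}
{\rm(i)} There are $A_0,C,c>0$, independent of $f$ and $f_*$, such that
\begin{equation}\label{eq:close}
\norm{G(f)-G(f_*)}_{L^2(\mD)}\le e^{-A_0k}
\end{equation}
implies \eqref{eq:star} for some $z$.

\noindent{\rm(ii)} Conversely, for all $C,c>0$ there are $C',c'>0$ such that \eqref{eq:star} implies $\norm{G(f)-G(f_*)}_\mD\le C'e^{-c'k}$.
\end{proposition}

\subsection{Stability estimates for the inverse problem}
Call $a$ \emph{admissible} if $a>1+d/2$, or if $a>d/2$ and $\phi\ge0$. In the next three propositions, the constants and the threshold for $k$ are uniform over the stated balls.

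\begin{proposition}\label{prop:stab}
Let $a$ be admissible and $F_*\in\sB^a_{\overline\mO}(A)$. Let $h\in H_0^\alpha(\mO)$ and $F=F_*+h$. If \eqref{eq:close} holds, then
\[
\norm h_p\le Ck^{-\alpha+d_p}\norm h_{H^\alpha}+Ce^{-ck},\qquad p=2,\infty .
\]
The constant $c$ does not depend on $a$ or $A$.
\end{proposition}

No bound on $h$ is assumed. This matters for rough truths, where $\norm h_{H^\alpha}$ will be large.

\begin{proposition}\label{prop:weak}
Let $\phi\ge0$, $a>d/2$, $F_*\in\sB^a_{\overline\mO}(A)$, $f\in\sF$ and $g=f-f_*$. If \eqref{eq:close} holds, then for $0\le t\le a+2s$ and $\psi\in H^t$,
\[
\Big|\int g\psi\Big|\le C\big(k^{-t}\norm g_2+e^{-ck}\big)\norm\psi_{H^t}+Ck^{-2s}\norm g_2\norm{g\psi}_2 .
\]
\end{proposition}

The last estimate provides the competitor for a rough truth. It obeys the bounds of a mollification at scale $1/k$, but it changes the data by only an exponentially small amount.

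\begin{proposition}\label{prop:smooth}
Let $a$ be admissible, let $K$ be a compact subset of an open set $\mO'\subset\mO$, and let $F_0\in\sB_K^a(R)$. Then there is $F_*\in C_c^\infty(\mO')$, depending on $k$, such that
\begin{gather*}
\norm{\cG(F_*)-\cG(F_0)}_\mD\le Ce^{-ck},\\
\norm{F_*-F_0}_p\le Ck^{-a+d_p}\quad(p=2,\infty),\qquad
\norm{F_*}_{H^t}\le C_tk^{t-a}\quad(t\ge a).
\end{gather*}
\end{proposition}

\section{Statistical conclusions}\label{sec:stat}

\subsection{Posterior contraction rates}
Write $\tau=\tau_N$, and let $\cH_1$ be the closed unit ball of $\cH$. We recall three facts on Gaussian measures \cite[Chapter 2]{GN16}.
\begin{itemize}
\item Fernique: $\Pi'(\norm{F'}_{H^\beta}>x)\le Ce^{-cx^2}$.
\item Cameron--Martin: $\Pi'(h+V)\ge e^{-\norm h_\cH^2/2}\,\Pi'(V)$ for $h\in\cH$ and symmetric Borel sets $V$.
\item Borell: if $\Pi'(V)\ge1/2$, then $\Pi'(V+x\cH_1)\ge1-e^{-x^2/2}$ for $x\ge0$.
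\end{itemize}
The metric entropy of $\cH_1$ in $H^{-\beta}$ at scale $x$ is $O(x^{-d/(\alpha+\beta)})$. By \cite[Theorem 1.2]{LL99}, used in the same way in \cite{GN20}, this implies
\begin{equation}\label{eq:small}
\Pi'(\norm{F'}_{H^{-\beta}}\le x)\ge\exp(-C-Cx^{-\gamma})\quad(x>0),\qquad\gamma=\frac{2d}{2\alpha+2\beta-d}.
\end{equation}

The point of the next proposition is that $\norm{F_*}_\cH^2$ has coefficient one in \eqref{eq:loc}.

\begin{proposition}\label{prop:loc}
There is $c_*=c_*(d,\alpha,\beta,\theta)>0$ such that the following holds for every $b\ge1$ and all $N\ge N_0(b)$. Let $F_0$ be continuous and supported in $\overline\mO$. Let $N^{-c_*}\le\lambda\le(\log N)^b$, and let $F_*\in\cH$ satisfy
\[
\norm{F_*}_\infty\le b,\qquad\norm{F_*}_\cH\le(\log N)^b,\qquad\norm{\cG(F_*)-\cG(F_0)}_\mD\le N^{-1}.
\]
Then there is a Borel set $\cE$ such that, with $\PP_{F_0}^N$-probability at least $1-N^{-c_*}$,
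\begin{equation}\label{eq:tail}
\int_{\cE^c}(1+\norm F_{H^\beta})\,\mathrm d\Pi_N(F\mid Z^{(N)})\le e^{-\lambda\tau^2}.
\end{equation}
Every $F\in\cE$ satisfies $\norm{\cG(F)-\cG(F_0)}_{L^2(\mD)}\le N^{-c_*}$, and there is $H\in\cH$ with
\begin{equation}\label{eq:loc}
\begin{gathered}
\norm H_\cH^2\le\norm{F_*}_\cH^2+4\lambda,\\
\norm{F-H}_{H^\beta}\le N^{-c_*},\qquad\norm{\cG(H)-\cG(F_*)}_{L^2(\mD)}\le N^{-c_*}.
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
The lower bound on $\theta$ says that $\gamma(\frac12-2\theta)<2\theta$. Choose $\eps>0$ with
\[
6\eps<1,\qquad3\eps<2\theta<1-2\eps,\qquad\gamma(\tfrac12+\eps-2\theta)<2\theta-\eps,
\]
and put $c_*=\eps/2$.

\emph{The likelihood.} Let $\Delta_F=\cG(F)-\cG(F_0)$. Under $\PP^N_{F_0}$,
\[
\ell(F)-\ell(F_0)=\frac1\sigma\sum_iW_i\Delta_F(X_i)-\frac1{2\sigma^2}\sum_i\Delta_F(X_i)^2 .
\]
Point evaluations are uniformly bounded functionals on the Hilbert space $H^d(\mD)$. Hence $\sum_iW_i\delta_{X_i}$ and $\sum_i(\delta_{X_i}-\mathrm dx/|\mD|)$ have mean square norm at most $CN$ in its dual. Outside an event of probability $CN^{-2\eps}$, both norms are at most $N^{1/2+\eps}$. By Lemma~\ref{lem:forward}(i), $\Delta_F$ and $\Delta_F^2$ are bounded in $H^d(\mD)$. So, outside that event and for all $F$,
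\begin{equation}\label{eq:lik}
-CN\norm{\Delta_F}_\mD^2-CN^{2\eps}\le\ell(F)-\ell(F_0)\le-cN\norm{\Delta_F}_{L^2(\mD)}^2+CN^{1/2+\eps}.
\end{equation}

\emph{The denominator.} Let $\delta=\tau N^{-1/2-\eps}$ and $V=\{E:\norm E_{H^{-\beta}}\le\delta,\ \norm E_{H^\beta}\le1\}$. By \eqref{eq:small} and Fernique's bound,
\[
\Pi_N(V)\ge\exp\big(-C-CN^{\gamma(1/2+\eps-2\theta)}\big)-Ce^{-c\tau^2}\ge\exp(-\tau^2N^{-\eps}).
\]
For $F\in F_*+V$, Lemma~\ref{lem:forward}(iii) gives $\norm{\Delta_F}_\mD\le C(\log N)^{3b}\delta$. By \eqref{eq:lik}, $\ell(F)-\ell(F_0)\ge-\tau^2N^{-\eps}$ on this set. Since $4N^{-\eps}\le\lambda$, the Cameron--Martin inequality yields
\begin{equation}\label{eq:den}
\int e^{\ell(F)-\ell(F_0)}\,\mathrm d\Pi_N(F)\ge\exp\big(-\tfrac12\tau^2(\norm{F_*}_\cH^2+\lambda)\big).
\end{equation}

\emph{The numerator.} Choose $m$ with $\Pi'(\norm{F'}_{H^\beta}\le m)\ge1/2$. Put $\varrho^2=\norm{F_*}_\cH^2+4\lambda$ and
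\[
\cE_1=\varrho\cH_1+\{\norm E_{H^\beta}\le m/\tau\},\qquad
\cE_2=\{\norm{\Delta_F}_{L^2(\mD)}\le N^{-\eps}\},\qquad\cE=\cE_1\cap\cE_2 .
\]
These sets are closed. Borell's inequality gives $\Pi_N(\cE_1^c)\le e^{-\tau^2\varrho^2/2}$. Splitting at $\norm F_{H^\beta}=N$, and using Fernique's bound and $\tau^2\varrho^2\le N$, we get
\[
\int_{\cE_1^c}(1+\norm F_{H^\beta})\,\mathrm d\Pi_N\le2Ne^{-\tau^2\varrho^2/2}.
\]
The likelihood ratio has mean one. By Fubini's theorem and Markov's inequality, outside an event of probability $2/N$,
\[
\int_{\cE_1^c}(1+\norm F_{H^\beta})e^{\ell(F)-\ell(F_0)}\,\mathrm d\Pi_N\le N^2e^{-\tau^2\varrho^2/2}.
\]
By \eqref{eq:lik}, the same integral over $\cE_2^c$ is at most $Ce^{-cN^{1-2\eps}}\le e^{-\tau^2\varrho^2/2}$. After division by \eqref{eq:den}, the left side of \eqref{eq:tail} is at most $2N^2e^{-3\lambda\tau^2/2}\le e^{-\lambda\tau^2}$.

The stated properties of $F\in\cE$ follow from the definition of $\cE$ and Lemma~\ref{lem:forward}(i).
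\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In all three cases $a$ is admissible. Put
\[
k=(c_*/A_0)\log N,\qquad\lambda=D(\log N)^{2\alpha-2a},
\]
so that $e^{-A_0k}=N^{-c_*}$. If $a\ge\alpha$, let $F_*=F_0$. If $a<\alpha$, take $F_*$ from Proposition~\ref{prop:smooth}, with a large fixed multiple of $k$ in place of $k$. In both cases $F_*$ is bounded in $H^a$ and satisfies the hypotheses of Proposition~\ref{prop:loc}.

Let $F\in\cE$, take $H$ as in \eqref{eq:loc}, and set
\[
h=H-F_*,\qquad\Xi=\norm h_\cH+k^{\alpha-a}.
\]
Proposition~\ref{prop:stab} gives
\begin{equation}\label{eq:hp}
\norm h_p\le Ck^{-\alpha+d_p}\,\Xi,\qquad p=2,\infty .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Xi\le Ck^{\alpha-a}.
\end{equation}

If $a\le\alpha$, then $\norm{F_*}_\cH\le Ck^{\alpha-a}$, and the claim follows from \eqref{eq:loc}.

Let $a>\alpha$, so that $F_*=F_0$. The distribution $\psi=\mathcal LF_0$ is bounded in $H^{a-2\alpha}$. Expanding $\norm{F_0+h}_\cH^2$ in \eqref{eq:loc} gives
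\begin{equation}\label{eq:expand}
\norm h_\cH^2\le4\lambda+2|\langle F_0,h\rangle_\cH|,
\end{equation}
and $\langle F_0,h\rangle_\cH=\langle\psi,h\rangle$ by Assumption~\ref{as:local}.

If $a\le2\alpha$, we interpolate between \eqref{eq:hp} and $\norm h_{H^\alpha}\le C\Xi$ to obtain
\[
|\langle\psi,h\rangle|\le C\norm h_{H^{2\alpha-a}}\le Ck^{\alpha-a}\Xi .
\]

If $a>2\alpha$, then $\phi\ge0$. The function $g=\Phi\circ H-f_0$ equals $\Phi'(F_0)h+O(h^2)$, and $\psi/\Phi'(F_0)$ is bounded in $H^{a-2\alpha}\subset L^2$. Proposition~\ref{prop:weak} with $t=a-2\alpha$, followed by \eqref{eq:hp}, gives
\begin{align*}
|\langle\psi,h\rangle|&\le\Big|\int\frac{g\psi}{\Phi'(F_0)}\Big|+C\norm h_2\norm h_\infty\\
&\le C\big(k^{2\alpha-a}\norm h_2+e^{-ck}+\norm h_2\norm h_\infty\big)
\le Ck^{\alpha-a}\Xi+Ck^{d/2-2\alpha}\Xi^2 .
\end{align*}

In either case \eqref{eq:expand} yields $\Xi^2\le Ck^{\alpha-a}\Xi+o(1)\Xi^2$, which proves \eqref{eq:claim}.

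Now write $F-F_0=(F-H)+h+(F_*-F_0)$. We obtain $\norm{F-F_0}_p\le Ck^{-a+d_p}$ for all $F\in\cE$ and $p=2,\infty$, and then for intermediate $p$ by H\"older's inequality. Since $\Phi$ is Lipschitz, \eqref{eq:main} follows from \eqref{eq:tail}. By Jensen's inequality and \eqref{eq:tail},
\[
\norm{\overline F_N-F_0}_p\le Ck^{-a+d_p}+Ce^{-\lambda\tau^2},
\]
and the last term is smaller than any power of $1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Keep the notation above, and let $F\in\cE$ and $g=f-f_0$. We know that $\norm g_2\le Ck^{-a}$. Apply Proposition~\ref{prop:weak} to the pair $(f,f_0)$ with $t=a+2s$. Since $\norm{g\psi}_2\le C\norm g_2\norm\psi_{H^{a+2s}}$, duality gives
\[
\norm g_{H^{-a-2s}}\le C\big(k^{-a-2s}\norm g_2+k^{-2s}\norm g_2^2+e^{-ck}\big)\le Ck^{-2a-2s}.
\]
This covers $t\ge a+2s$, and interpolation with $L^2$ covers smaller $t$. The conclusions follow from \eqref{eq:tail} as before.
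\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $\mathcal S$ consist of all minimizers over $\cH$ of the functionals
\[
F\mapsto\norm{\cG(F)-\cG(F^\dagger)}_{L^2(\mD)}^2+\eps\norm F_\cH^2,\qquad F^\dagger\in\cH,\ \eps>0 .
\]
A minimizer $F_\eps$ exists because $\cH$ embeds compactly in $L^2$. Comparison with $F^\dagger$ shows that $\norm{F_\eps}_\cH\le\norm{F^\dagger}_\cH$ and that $\cG(F_\eps)\to\cG(F^\dagger)$ as $\eps\to0$. By Proposition~\ref{prop:stab}, $F_\eps\to F^\dagger$ in $L^2$, hence weakly in $\cH$. The norm bound makes this convergence strong. Thus $\mathcal S$ is dense.

Let $F_0\in\mathcal S$. By \eqref{eq:id},
\[
\cG(F_0+h)-\cG(F_0)=\cG'h+O(\norm h_2\norm h_\infty),\qquad\cG'h:=-\cK\cR_{f_0}(\Phi'(F_0)hu_0).
\]
The Euler--Lagrange equation gives $|\langle F_0,h\rangle_\cH|\le C\norm{\cG'h}_{L^2(\mD)}$ for all $h\in\cH$, with $C$ depending on $F_0$.

Apply Proposition~\ref{prop:loc} with $F_*=F_0$ and $\lambda=N^{-c_*}$, and put $h=H-F_0$. With $k$ as above, \eqref{eq:expand} and Proposition~\ref{prop:stab} give
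\[
\norm h_\cH^2\le CN^{-c_*}+C\norm h_2\norm h_\infty\le CN^{-c_*}+Ce^{-ck}+o(1)\norm h_\cH^2 .
\]
Here $c_*$, $c$ and $k$ do not depend on $F_0$. So there is a fixed $c_0>0$ such that $\norm{f-f_0}_\infty\le N^{-c_0}$ on $\cE$ for all large $N$.
\end{proof}

\subsection{Minimax optimality of the contraction rates}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $u\in H^s$ and $(-\Delta)^su$ both vanish on a nonempty open set, then $u=0$ \cite[Theorem 1.2]{GSU20}. So $u_0$ vanishes on no open subset of $\Omega$, and $\psi u_0\ne0$ at some point of $B$. We take this point as the origin. Choose the constant $\delta_0$ in the definition of $T_k$ so small that $B_{4\delta_0}\subset B$ and $|u_0|\ge c$ on $B_{4\delta_0}$.

\emph{The alternative.} Let $\varphi\ne0$ be a real Schwartz function with spectrum in $\{4\le|\xi|\le5\}$. Take $\chi_k$ from Lemma~\ref{lem:cut}(i) for $\overline B_{\delta_0/2}\subset B_{\delta_0}$, and let $\zeta\in C_c^\infty(B_{3\delta_0})$ equal $1$ on $B_{2\delta_0}$. For small $\eps>0$ put
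\[
z'=\eps k^{d/2-a}\varphi(k\,\cdot),\qquad z=\chi_kz',\qquad v=T_kz,\qquad g=\zeta\,\frac{z+(f_0-1)v}{u_0-v}.
\]
Up to errors that are $O(k^{-m})$ in $H^m$ for every $m$, we have $z=z'$ and
\[
v=T_kz'=\eps k^{d/2-a-2s}\varphi_k(k\,\cdot),\qquad\widehat\varphi_k=\frac{\widehat\varphi}{k^{-2s}+|\xi|^{2s}} .
\]
Here $\varphi_k\to(-\Delta)^{-s}\varphi$ in the Schwartz space. In particular $v\to0$ in $H^a$, so $g$ is well defined. By Lemma~\ref{lem:forward}(ii), $\norm g_{H^a}\le C\eps$, and clearly $\norm g_\infty\to0$. We may therefore fix $\eps$ so that $f=f_0+g$ equals $\Phi\circ F$ with $F\in F_0+\sB^a_{\overline B}(R)$.

By definition,
\begin{equation}\label{eq:alt}
gu_0=z+\zeta(f_0-1)v+gv .
\end{equation}
By \eqref{eq:ker2}, $(1-\zeta)v=O(e^{-ck})$. Together with Lemma~\ref{lem:cut}(i), this shows that \eqref{eq:star} holds for the pair $(f,f_0)$. Thus $\norm{G(f)-G(f_0)}_\mD\le N^{-1}$ if $k$ is a large fixed multiple of $\log N$. The Kullback--Leibler divergence between $\PP_F^N$ and $\PP_{F_0}^N$ equals
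\[
\frac N{2\sigma^2|\mD|}\norm{G(f)-G(f_0)}_{L^2(\mD)}^2 .
\]
It tends to zero, and hence so does the total variation distance.

\emph{Separation.} By \eqref{eq:alt}, $\norm{g-z/u_0}_p\le C\norm v_p\le Ck^{-a+d_p-2s}$. Hence $\norm g_p\ge ck^{-a+d_p}$. The interpolation inequality $\norm g_2^{a+t}\le\norm g_{H^{-t}}^a\norm g_{H^a}^t$ then gives $\norm g_{H^{-t}}\ge ck^{-a-t}$.

Let $\zeta_1\in C_c^\infty(B_{4\delta_0})$ equal $1$ on $B_{3\delta_0}$, and put $\psi_1=\zeta_1\psi/u_0\in H^{a+2s}$. By \eqref{eq:alt},
\[
\int g\psi=\int z\psi_1+\int v\,\zeta(f_0-1)\psi_1+\int gv\psi_1 .
\]
The functions $z'$ and $T_kz'$ have spectrum in $\{|\xi|\ge4k\}$, and their $L^2$ norms are $O(k^{-a})$ and $O(k^{-a-2s})$. They are paired with fixed functions in $H^{a+2s}$ and $H^a$ respectively. So the first two integrals are $o(k^{-2a-2s})$. In the third, replacing $g$ by $z/u_0$ costs $O(k^{-2a-4s})$. A change of variables gives
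\[
k^{2a+2s}\int g\psi\ \longrightarrow\ \eps^2\,\frac{\psi(0)}{u_0(0)^2}\int\varphi\,(-\Delta)^{-s}\varphi\ \ne\ 0 .
\]
Testing with $\zeta_1\psi$ also shows that $\norm g_{H^{-t}}\ge ck^{-2a-2s}$.

Thus $\mathsf d(g)\ge2c(\log N)^{-\mu}$ for each of the three losses. The events $\{\mathsf d(\hat f-f)<c(\log N)^{-\mu}\}$ and $\{\mathsf d(\hat f-f_0)<c(\log N)^{-\mu}\}$ are disjoint. Their probabilities under $\PP_F^N$ and $\PP_{F_0}^N$ respectively therefore add up to at most $1+o(1)$, uniformly in $\hat f$.
\end{proof}

\appendix
\section{Technical proofs}\label{sec:app}

\subsection{Forward estimates and cutoffs}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Part (i) follows from $G(f)=(-\Delta)^s\phi+\cK(u_f|_\Omega)$ and \eqref{eq:id}.

Let $b$ range over a bounded subset of $C^\infty(\overline\Omega)$, and let $v=\cR_fb$. Then $\norm v_\infty\le C$ and $(-\Delta)^sv=b-fv$ in $\Omega$. Up to a smoothing operator, $(-\Delta)^s$ is an elliptic pseudodifferential operator. So if $\zeta'\in C_c^\infty(\Omega)$ equals $1$ near $\supp\zeta$ and $0\le t'\le t$, then
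\[
\norm{\zeta v}_{H^{t'+2s}}\le C\big(\norm{\zeta'(b-fv)}_{H^{t'}}+\norm v_2\big)\le C\big(1+\norm{f-1}_{H^t}+\norm{\zeta'v}_{H^{t'}}\big).
\]
Finitely many iterations give
\begin{equation}\label{eq:reg}
\norm{\zeta\cR_fb}_{H^{t+2s}}\le C(1+\norm{f-1}_{H^t}).
\end{equation}
This implies (ii), because $u_f=-\cR_f(-\Delta)^s\phi$ in $\Omega$.

For (iii), let $b=-C_{d,s}\partial_x^\gamma|x-\cdot|^{-d-2s}$ with $x\in\mD$ and $|\gamma|\le d$. Let $\Theta=\int_0^1\Phi'(F_*+r(F-F_*))\,\mathrm dr$, and let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $\mO$. By \eqref{eq:id} and self-adjointness,
\[
\partial^\gamma(\cG(F_*)-\cG(F))(x)=\int(F-F_*)\,(\zeta\Theta)(\zeta u_f)(\zeta\cR_{f_*}b).
\]
By \eqref{eq:reg} and the composition estimate, each of the last three factors has $H^\beta$ norm at most $C_A(1+\norm F_{H^\beta}+\norm{F_*}_{H^\beta})$. Since $H^\beta$ is an algebra, (iii) follows.
\end{proof}

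\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We use Ehrenpreis cutoffs \cite[Theorem 1.4.2 and Section 8.4]{Hor90}. For $L\subset V$ as in (i) there are $C_0$ and real $\chi^{(n)}\in C_c^\infty(V)$, equal to $1$ on $L$, with
\[
|\partial^{\gamma+\gamma'}\chi^{(n)}|\le C_{\gamma'}(C_0n)^{|\gamma|}\qquad\text{for }|\gamma|\le n\text{ and all }\gamma' .
\]
Integration by parts gives $|\widehat{\chi^{(n)}}(\xi)|\le C_m|\xi|^{-m}(\sqrt dC_0n/|\xi|)^n$. Taking $n=\lceil c_1k\rceil$ with $c_1$ small proves (i).

For (ii), let $\rho_k$ be the even part of such a cutoff for $\overline B_1\subset B_2$, again with $n=\lceil c_1k\rceil$. The symbol $\widehat\Gamma_k$ vanishes for $|\xi|\le k$ and satisfies $|\partial^\gamma\widehat\Gamma_k|\le C_\gamma|\xi|^{-2s-|\gamma|}$. Its dyadic piece at frequency $2^jk$ thus has a kernel bounded by $C_m(2^jk)^{d-2s}(1+2^jk|x|)^{-m}$. Summing over $j\ge0$ gives \eqref{eq:ker1}.

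The function $(1+|\xi|^{2s})^{-1}$ has a holomorphic extension, bounded by $1$, to the complex ball of radius $c|\xi|$ about each $\xi\ne0$. Cauchy's estimates and Leibniz's rule give
\[
|\partial_{\xi_j}^n(\xi^\gamma\widehat\Gamma_k)|\le C_\gamma|\xi|^{|\gamma|}(C_1n/|\xi|)^n,
\]
with $C_1$ independent of $n$, $k$ and $\gamma$. Integrating over $|\xi|\ge k$, we get
\[
|\partial^\gamma\Gamma_k(x)|\le C_\gamma k^{|\gamma|+d}\Big(\frac{\sqrt d\,C_1n}{k|x|}\Big)^n .
\]
This gives \eqref{eq:ker2} if $c_1$ is small in terms of $\delta_0$.
\end{proof}

\subsection{Exponentially close data}

\begin{lemma}\label{lem:low}
There are $C,\vartheta>0$ such that every $w\in L^2(\Omega)$ with $\norm w_2\le1$ satisfies
\[
|\widehat w(\xi)|\le Ce^{2|\xi|}\norm{\cK w}_{L^2(\mD)}^\vartheta,\qquad\xi\in\R^d .
\]
\end{lemma}

\begin{proof}
We use the classical propagation of smallness for holomorphic functions. If $\mathcal U\subset\mathbb C^n$ is open and connected, $B\subset\mathcal U\cap\R^n$ is a ball and $L\subset\mathcal U$ is compact, then there are $C,\vartheta>0$ such that
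\begin{equation}\label{eq:two}
\sup_L|q|\le C\norm q_{L^2(B)}^\vartheta\qquad\text{for all holomorphic $q$ on $\mathcal U$ with }|q|\le1 .
\end{equation}
This follows from the two-constants theorem in each variable and a chain of balls. Below, $\vartheta$ may decrease at each use.

Put $\eps=\norm{\cK w}_{L^2(\mD)}$, $\nu=d/2+s$ and
\[
\mathcal W(x,t)=\int w(y)(|x-y|^2+t^2)^{-\nu}\,\mathrm dy .
\]
The set $\Sigma=\R^{d+1}\setminus(\overline\Omega\times\{0\})$ is connected. Each compact subset of $\Sigma$ has a complex neighborhood on which $\mathcal W$ is holomorphic and bounded, uniformly in $w$.

On $\mD$, the function $\mathcal W(\cdot,0)$ is a multiple of $\cK w$. By \eqref{eq:two} and Cauchy's estimates, $|\Delta_x^j\mathcal W(x,0)|\le C^{j+1}(2j)!\,\eps^\vartheta$ on a small ball in $\mD$. Write $(\cdot)_j$ for the rising factorial. The identity $\Delta^j|x|^{-2\nu}=4^j(\nu)_j(s+1)_j|x|^{-2\nu-2j}$ and the binomial series give, for small $t$,
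\[
\mathcal W(x,t)=\sum_{j\ge0}\frac{(-t^2/4)^j}{j!\,(s+1)_j}\,\Delta_x^j\mathcal W(x,0).
\]
Hence $|\mathcal W|\le C\eps^\vartheta$ on a ball of $\R^{d+1}$. By \eqref{eq:two}, the same bound holds on any fixed compact subset of $\Sigma$.

To reach infinity, write $X=(x,t)$ and $X^*=X/|X|^2$. Then
\[
|X|^{2\nu}\mathcal W(X)=\int w(y)\big(1-2X^*\cdot(y,0)+|y|^2X^*\cdot X^*\big)^{-\nu}\,\mathrm dy .
\]
The right side is holomorphic and bounded for $X^*$ in a complex ball about $0$. We have just shown that it is $O(\eps^\vartheta)$ on a real ball inside this one. By \eqref{eq:two} it is $O(\eps^\vartheta)$ near $X^*=0$. Therefore $|\mathcal W(x,1)|\le C\eps^\vartheta(1+|x|)^{-d-2s}$ on $\R^d$, and $\norm{\mathcal W(\cdot,1)}_1\le C\eps^\vartheta$.

Finally, the Fourier transform of $\mathcal W(\cdot,1)$ is
\[
\widehat w(\xi)\,\frac{\pi^{d/2}}{\Gamma(\nu)}\int_0^\infty e^{-r-|\xi|^2/(4r)}r^{s-1}\,\mathrm dr .
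\]
The range $|\xi|+1\le r\le|\xi|+2$ shows that the integral is at least $ce^{-2|\xi|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
We first show that the first two conditions in \eqref{eq:star} imply
\begin{equation}\label{eq:par}
\norm{\cR_1z-T_kz}_\infty+\norm{\cK\cR_1z}_\mD\le Ce^{-ck}.
\end{equation}
Let $v=T_kz\in H^{2s}$, and let $\zeta\in C_c^\infty(\Omega)$ equal $1$ within distance $\delta_0$ of $\mO$. By \eqref{eq:ker2} and the bound on $\widehat z$, both $(1-\zeta)v$ and
\[
q:=S_kz+(1+(-\Delta)^s)((1-\zeta)v)
\]
are $O(e^{-ck})$ in every $H^m$. On $\R^d$ we have $(1+(-\Delta)^s)(\zeta v)=z-q$. Restricting this to $\Omega$ gives $\cR_1z=\zeta v+\cR_1q$, and restricting it to $\mD$ gives $\cK(\zeta v)=-q$. This proves \eqref{eq:par}.

(i) Let $w=u_*-u_f$ and $z=(f-f_*)u_*-(f-1)w$. Then $z$ is bounded and supported in $\overline\mO$, and $w=\cR_1z$ by \eqref{eq:id}. Take $\chi_k$ from Lemma~\ref{lem:cut}(i) for $\overline\mO\subset\Omega$. Then $z=\chi_k(1+(-\Delta)^s)w$, so
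\[
|\widehat z(\xi)|\le\int|\widehat\chi_k(\eta)|\,(1+|\xi-\eta|^{2s})\,|\widehat w(\xi-\eta)|\,\mathrm d\eta .
\]
Let $|\xi|\le2k$. The region $|\eta|\ge k$ contributes $O(e^{-ck})$. By Lemma~\ref{lem:low}, the region $|\eta|\le k$ contributes at most $Ck^2e^{6k-\vartheta A_0k}$. With $A_0=7/\vartheta$ we obtain the second condition in \eqref{eq:star}. The third then follows from \eqref{eq:par}.

(ii) By \eqref{eq:id} and the resolvent identity,
\[
u_*-u_f-\cR_1z=\cR_f\big((f-f_*)u_*-z-(f-1)\cR_1z\big).
\]
The right side is $O(e^{-ck})$ by \eqref{eq:star} and \eqref{eq:par}. Apply $\cK$ and use \eqref{eq:par} once more.
\end{proof}

\subsection{The zeros of the solution}
Given $f\in\sF$, $M\ge0$ and $0<r\le1$, define the weight
\[
\omega_r(x)=\sup_{y\in\R^d\setminus\partial\Omega}|u_f(y)|\,(1+|x-y|/r)^{-M}.
\]
It satisfies
\begin{equation}\label{eq:wt}
|u_f|\le\omega_r\le\norm\phi_\infty,\qquad\omega_r(x)\le(1+|x-y|/r)^M\omega_r(y),\qquad\omega_r\ge cr^M\text{ on }\Omega .
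\end{equation}
The last bound holds because $u_f=\phi$ in $\Omega_e$. Write $\norm q_{p,r}=\norm{q/\omega_r}_p$. By Young's inequality,
\begin{equation}\label{eq:young}
\norm{\eta*q}_{p,r}\le\norm{(1+|\cdot|/r)^M\eta}_1\norm q_{p,r}.
\end{equation}
In particular, \eqref{eq:ker1} gives
\begin{equation}\label{eq:Tw}
\norm{T_kq}_{p,r}\le Ck^{-2s}\norm q_{p,r}\qquad\text{for }r\ge1/k .
\end{equation}

\begin{lemma}\label{lem:nondeg}
Let $a$ be admissible and $A>0$. There are $M\ge0$ and $\kappa,r_0>0$ with the following property. For $F\in\sB^a_{\overline\mO}(A)$, $x\in\overline\mO$ and $r\le r_0$, the ball $B_r(x)$ lies in $\Omega$ and contains a ball of radius $2\kappa r$ on which $|u_f|\ge\kappa\,\omega_r(x)$.
\end{lemma}

\begin{proof}
Suppose first that $\phi\ge0$. By comparison, $u_f\ge u_{M_0}\ge0$, where $u_{M_0}$ belongs to the constant potential $M_0$. This function is smooth in $\Omega$. It has no zero there, since its fractional Laplacian would be negative at a zero. So $u_f\ge c>0$ on compact subsets of $\Omega$, and we may take $M=0$.

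Now let $a>1+d/2$, so that $f$ is bounded in $C^1$. Let $U(y,t)$ be the Caffarelli--Silvestre extension of $u=u_f$ \cite{CS07}. It is the Poisson integral of $u$, and
\[
\operatorname{div}(t^{1-2s}\nabla U)=0\ \text{ for }t>0,\qquad\lim_{t\to0}t^{1-2s}\partial_tU=Vu\ \text{ on }\Omega,
\]
where $V=c_sf\ge0$. Fix $0<r_1<\dist(\mO,\partial\Omega)$. Let $B_r^+$ and $S_r^+$ be the half ball and half sphere about $(x,0)$.

We have $\int_{B^+_{r_1}}t^{1-2s}U^2\ge c$, uniformly in $f$ and $x$. Otherwise a weak $L^2$ limit of solutions would have an extension vanishing on a half ball, and hence everywhere by analyticity. This is impossible, because the limit equals $\phi$ in $\Omega_e$.

The rest of the argument is local. If $d=1$ we add a horizontal variable on which nothing depends, so we may assume $d\ge2$. For $r\le r_1$ put
\[
\mathsf H(r)=r^{2s-d-1}\int_{S_r^+}t^{1-2s}U^2,\qquad
\mathsf E(r)=r^{2s-d}\Big(\int_{B_r^+}t^{1-2s}|\nabla U|^2+\int_{B_r(x)}Vu^2\Big).
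\]
The Green and Pohozaev identities, valid for $C^1$ potentials \cite[Section 3]{FF14}, read
\begin{gather*}
\mathsf E=r^{2s-d}\int_{S_r^+}t^{1-2s}U\partial_rU,\qquad\mathsf H'=2\mathsf E/r,\\
\mathsf E'=2r^{2s-d}\int_{S_r^+}t^{1-2s}(\partial_rU)^2+r^{2s-d-1}\int_{B_r(x)}\big(2sV+(y-x)\cdot\nabla V\big)u^2 .
\end{gather*}
Thus $\mathsf H$ is nondecreasing and $\mathsf H(r_1)\ge c$. Also $\mathsf H>0$, since $U$ vanishes on no half ball. The trace inequality gives $\int_{B_r(x)}u^2\le Cr^d(\mathsf E+\mathsf H)$. By the Cauchy--Schwarz inequality, the frequency $\mathsf N=\mathsf E/\mathsf H$ therefore satisfies $\mathsf N'\ge-Cr^{2s}(\mathsf N+1)$. As $\mathsf E(r_1)\le C$, we obtain a uniform bound $\mathsf N\le M$. Hence
\begin{equation}\label{eq:doub}
\mathsf H(r')\le(r'/r)^{2M}\mathsf H(r),\qquad0<r\le r'\le r_1 .
\end{equation}

For $r\le r_1/4$, the functions $U_r(y,t)=U(x+ry,rt)/\sqrt{\mathsf H(r)}$ are thus bounded in the weighted space $H^1(B_4^+,t^{1-2s})$. They solve the same problem with the bounded potential $r^{2s}V(x+r\,\cdot)$. By the De Giorgi--Nash--Moser estimate \cite[Section 2]{JLX14}, they are bounded in $C^{0,\gamma}(\overline{B_2^+})$ for some $\gamma>0$. In particular $|u|\le C\sqrt{\mathsf H(r)}$ on $B_r(x)$. Combining this with \eqref{eq:doub}, and using $|u|\le C\sqrt{\mathsf H(r_1)}$ at distances beyond $r_1/4$, we get
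\[
\omega_r(x)\le C\sqrt{\mathsf H(r)}.
\]

We claim that $\sup_{B_{1/2}}|U_r(\cdot,0)|\ge c$ for all small $r$, uniformly in $f$ and $x$. If not, a sequence with $r\to0$ converges uniformly and weakly to a solution in $B_2^+$ with weighted $L^2$ norm one on $S_1^+$. Its trace and its weighted normal derivative both vanish on $B_{1/2}$. A solution with these vanishing Cauchy data is zero \cite[Proposition 2.2]{Rul15}, which is a contradiction. The claim and the H\"older bound give the required ball.
\end{proof}

\subsection{Stability}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $p\in\{2,\infty\}$ and $r=L/k$, where $L\ge1$ will be fixed in Step 3. For continuous $q$ put $m_rq(x)=\inf_{B_r(x)}|q|$. The constants in Steps 1 and 2 do not depend on $L$.

\emph{Step 1: $g=f-f_*$ nearly vanishes somewhere in each ball of radius $r$.} Use the weight $\omega_r$ of $u_*$, with $M$ and $\kappa$ from Lemma~\ref{lem:nondeg}. Take $z$ from Proposition~\ref{prop:char}(i). All terms in the last condition of \eqref{eq:star} are supported in $\overline\mO$. So \eqref{eq:wt} and \eqref{eq:Tw} give
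\[
\norm{gu_*-z}_{p,r}\le Ck^{-2s}\norm z_{p,r}+Ce^{-ck}.
\]
Since $\norm{gu_*}_{p,r}\le\norm g_p$, it follows that $\norm z_{p,r}\le2\norm g_p+Ce^{-ck}$.

Let $0\le\eta\in C_c^\infty(B_\kappa)$ have integral one, and put $\eta_r=r^{-d}\eta(\cdot/r)$. Write
\[
\eta_r*z=((I-S_k)\eta_r)*z+\eta_r*S_kz .
\]
The last term is uniformly $O(e^{-ck})$. Every Schwartz seminorm of $(1-\rho_k(\xi/L))\widehat\eta(\xi)$ is $O(1/L)$. By \eqref{eq:young}, the first term therefore has weighted norm at most $CL^{-1}\norm z_{p,r}$. Hence $Q=\mathbf 1_\Omega\,|\eta_r*(gu_*)|/\omega_r$ satisfies
\[
\norm Q_p\le C(L^{-1}+k^{-2s})\norm g_p+Ce^{-ck}.
\]

Suppose that $m_rg(x)>0$. Then $x\in\mO$, and $gu_*$ has one sign on the ball $B_{2\kappa r}(x')\subset B_r(x)$ given by Lemma~\ref{lem:nondeg}. So $Q\ge2^{-M}\kappa\,m_rg(x)$ on $B_{\kappa r}(x')$. Thus $m_rg(x)$ is at most a constant times the average of $Q$ over $B_r(x)$, and
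\begin{equation}\label{eq:min}
\norm{m_rg}_p\le C(L^{-1}+k^{-2s})\norm g_p+Ce^{-ck}.
\end{equation}
The weight costs only a power of $k$ in the error terms. So $c$ may be taken to be half the constant in Proposition~\ref{prop:char}(i), independently of $a$ and $A$.

\emph{Step 2: a sampling inequality.} We show that every $q\in H^\alpha$ satisfies
\begin{equation}\label{eq:samp}
\norm q_p\le2\norm{m_rq}_p+Cr^{\alpha-d_p}\norm q_{\dot H^\alpha}.
\end{equation}
By scaling, take $r=1$. We have $|q|\le m_1q+\osc q$, where $\osc q(x)=\sup_{|y|\le1}|q(x+y)-q(x)|$. Let $\varphi$ be a Schwartz function with $\widehat\varphi=1$ near $0$. Put $\varphi^\eps=\eps^d\varphi(\eps\,\cdot)$, $q_1=\varphi^\eps*q$ and $q_2=q-q_1$. Then
\[
\norm{\osc q_1}_p\le\norm{\osc\varphi^\eps}_1\norm q_p\le C\eps\norm q_p .
\]
The Sobolev embedding on balls of fixed size, square-summed when $p=2$, gives $\norm{\osc q_2}_p\le C\norm{q_2}_{H^\alpha}\le C_\eps\norm q_{\dot H^\alpha}$. Choosing $\eps$ small proves \eqref{eq:samp}.

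\emph{Step 3: the link function.} Since $F_*$ is bounded, Assumption~\ref{as:link} gives
\[
c\min\{|h|,1\}\le|g|\le C\min\{|h|,1\}.
\]
If $L$ and then $k$ are large, \eqref{eq:min} with $p=\infty$ forces $m_rh<1$ everywhere. Hence $m_rh\le Cm_rg$. After enlarging $L$, \eqref{eq:min} gives $\norm{m_rh}_p\le\frac14\norm h_p+Ce^{-ck}$ for both values of $p$. Insert this in \eqref{eq:samp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Take $z$ from Proposition~\ref{prop:char}(i), and put $v=T_kz$. As $\norm v_2\le Ck^{-2s}\norm z_2$, condition \eqref{eq:star} gives $\norm z_2\le C\norm g_2+Ce^{-ck}$.

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on $\mO$. We saw in the proof of Lemma~\ref{lem:nondeg} that $u_*\ge c$ on $\supp\zeta$. By Lemma~\ref{lem:forward}(ii), $\zeta/u_*$ is bounded in $H^{a+2s}$. So $\psi_1=\zeta\psi/u_*$ satisfies $\norm{\psi_1}_{H^t}\le C\norm\psi_{H^t}$. By \eqref{eq:star},
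\[
\int g\psi=\int z\psi_1+\int v(f_*-1)\psi_1+\int vg\psi_1+O(e^{-ck}\norm\psi_2).
\]
By Plancherel's theorem, the first integral is at most $C(k^{-t}\norm z_2+e^{-ck})\norm\psi_{H^t}$.

For the second, let $t'=\min\{t,a\}$. Then $\norm{(f_*-1)\psi_1}_{H^{t'}}\le C\norm\psi_{H^t}$ and
\[
\norm v_{H^{-t'}}\le Ck^{-2s-t'}\norm z_2\le Ck^{-t}\norm z_2 .
\]
The third integral is at most $Ck^{-2s}\norm z_2\norm{g\psi}_2$. Inserting the bound on $\norm z_2$ completes the proof.
\end{proof}

\subsection{Smoothing without changing the data}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
We mollify $f_0$ and then add a smooth correction so that \eqref{eq:star} holds. Throughout, $p\in\{2,\infty\}$. The weights are those of $u_0$, with $M$ and $\kappa$ from Lemma~\ref{lem:nondeg}, and we abbreviate $|q|_p=\norm q_{p,1/k}$.

\emph{Step 1: division by $u_0$ modulo high frequencies.} Let $r=\delta/k$, with $0<\delta<1$ to be chosen. Then $\omega_r\le\omega_{1/k}\le\delta^{-M}\omega_r$. Tile $\R^d$ by cubes $Q$ of side $2r$ with centers $x_Q$.

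If $x_Q\in\overline\mO$, put $\tilde u=u_0$ on $Q$, and let $B_Q\subset B_r(x_Q)$ be the ball from Lemma~\ref{lem:nondeg}. Otherwise put $\tilde u=\omega_r(x_Q)$ on $Q$ and $B_Q=B_{2\kappa r}(x_Q)$. In both cases $|\tilde u|\le C\omega_r(x_Q)$ on $Q$, while on $B_Q$ the function $\tilde u$ has one sign and $|\tilde u|\ge\kappa\omega_r(x_Q)$.

Let $b_Q\in C_c^\infty(B_Q)$ be a translated and dilated copy of a fixed nonnegative bump, with integral one. Define
\[
\mathcal Aq=\sum_Q\frac{\int_Qq}{\int\tilde u\,b_Q}\,b_Q,\qquad Pq=q-\tilde u\,\mathcal Aq .
\]
On $Q$ we have
\[
|\tilde u\,\mathcal Aq|\le\frac C{|Q|}\int_Q|q|,\qquad|\partial^\gamma\mathcal Aq|\le\frac{C_{\delta,\gamma}k^{|\gamma|}}{|Q|}\int_Q\frac{|q|}{\omega_{1/k}},
\]
where $C$ does not depend on $\delta$. So $|Pq|_p\le C|q|_p$, uniformly in $\delta$.

The function $Pq$ has integral zero on every cube. When applying $S_{4k}$ to it, we may thus subtract from the kernel, on each cube, its value at the center. This gives
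\[
|S_{4k}Pq(x)|\le C\delta\int k^d(1+k|x-y|)^{-M-d-1}|Pq(y)|\,\mathrm dy .
\]
By \eqref{eq:young}, we can fix $\delta$ so that $|S_{4k}Pq|_p\le\frac12|q|_p$. Put
\[
J=(I-S_{4k}P)^{-1},\qquad\mathcal B=\mathcal AJ,\qquad\mathcal Zq=\tilde u\,\mathcal Bq-q .
\]
Then $\mathcal Zq=-(I-S_{4k})PJq$ has spectrum in $\{|\xi|\ge4k\}$, and
\begin{equation}\label{eq:BZ}
|\mathcal Zq|_p\le C|q|_p,\qquad\norm{\partial^\gamma\mathcal Bq}_p\le C_\gamma k^{|\gamma|}|q|_p .
\end{equation}

\emph{Step 2: a fixed point.} Let $K_1\subset\mO'$ be a compact neighborhood of $K$. Take $\chi_k$ from Lemma~\ref{lem:cut}(i), equal to $1$ on $K_1$ and supported in a fixed compact subset of $\mO'$. For large $k$ we have $\tilde u=u_0$ on $\supp\chi_k$.

Let $\tilde f$ be the convolution of $f_0$, at scale $1/k$, with a kernel in $C_c^\infty$ of integral one whose moments of orders $1,\dots,\lceil a\rceil$ vanish. Then $\tilde f-1$ is supported in $K_1$, and
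\begin{equation}\label{eq:moll}
\norm{\tilde f-f_0}_p\le Ck^{-a+d_p},\qquad\norm{\tilde f-1}_{H^t}\le C_tk^{t-a}\quad(t\ge a).
\end{equation}
Consider the equation
\begin{equation}\label{eq:fix}
q=(f_0-\tilde f)u_0+(\tilde f-1+\mathcal Bq)\,T_k(\chi_k\mathcal Zq)
\end{equation}
on the closed unit ball of the norm $|q|_2+|q|_\infty$. The first term on the right has norm $o(1)$, because $|u_0|\le\omega_{1/k}$. By \eqref{eq:Tw} and \eqref{eq:BZ}, the second term has norm and Lipschitz constant $O(k^{-2s})$ on this ball. The contraction principle gives a solution $q$. It satisfies $|q|_p\le\norm{f_0-\tilde f}_p+Ck^{-2s}|q|_p$, and so
\begin{equation}\label{eq:q}
|q|_p\le Ck^{-a+d_p}.
\end{equation}

\emph{Step 3: conclusion.} Put
\[
f_*=\tilde f+\chi_k\mathcal Bq,\qquad z=\chi_k\mathcal Zq .
\]
Then $f_*-1\in C_c^\infty(\mO')$. By \eqref{eq:BZ}, \eqref{eq:q} and interpolation, $f_*$ obeys the same bounds \eqref{eq:moll} as $\tilde f$. For large $k$ its values thus lie in a fixed compact subset of $\Phi(\R)$. By the composition estimate, $F_*=\Phi^{-1}\circ f_*$ has the stated $L^p$ and $H^t$ bounds.

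Multiplying \eqref{eq:fix} by $\chi_k$ gives $\chi_kq=(f_0-\tilde f)u_0+(f_*-1)T_kz$. Hence
\[
z=u_0\chi_k\mathcal Bq-\chi_kq=(f_*-f_0)u_0-(f_*-1)T_kz .
\]
Moreover $\norm z_\infty\le C$, and $\widehat z=O(e^{-ck})$ on $\{|\xi|\le2k\}$ by Lemma~\ref{lem:cut}(i). So \eqref{eq:star} holds with $(f_*,f_0)$ in place of $(f,f_*)$. Proposition~\ref{prop:char}(ii) gives $\norm{\cG(F_*)-\cG(F_0)}_\mD\le Ce^{-ck}$.
\end{proof}

\end{document}
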